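\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm}

\newcommand{\ST}{\mathcal{S}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trdeg}{trdeg}

\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}{Remark}
\newtheorem{ex}{Example}

\title{Identifiability of beliefs in inverse reinforcement learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse reinforcement learning usually assumes that the agent knows the true transition law. Without this assumption, a stationary policy says nothing about what the agent believes. We determine when the beliefs of an entropy-regularized agent, with unknown reward and discount factor, can be recovered from its policies over a finite horizon. With $n$ states, and for almost every reward, $n^2$ consecutive policies identify the beliefs, up to changes which no incentive could detect, if and only if there is at most one state in which the agent believes its action does not affect the transition. If the agent believes it can influence every nonconstant function of the state, these changes only trade discounting against random restarts. In that case exactly $n(\nu+1)$ periods are needed, where $\nu$ is the number of steps this influence requires. On an infinite horizon, exactly the same number of discount rates is needed. The proofs combine the value function parameterization of \citet{cao} with Ax's theorem on exponentials.
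\end{abstract}

\section{Introduction}

An agent's choices reflect both what it wants and what it expects to happen. The problem of separating the two goes back to the foundations of subjective probability. In the econometrics of dynamic decisions it is usually avoided by assuming rational expectations, so that the agent's transition law can be read off from observed transitions \citep{rust94,magnac}. \citet{manski} objected that this assumption is often implausible, and that observed choices may fit many combinations of preferences and expectations.

Inverse reinforcement learning has inherited the assumption. If an operator seldom services a machine, we conclude that servicing is costly, although the operator may simply underestimate the rate of wear. These explanations give different forecasts of the effect of a penalty for breakdowns. We therefore ask whether behavior alone can distinguish them, when no part of the reward, the beliefs or the discount factor is known.

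Our starting point is the observation of \citet{cao} that, under entropy regularization, the rewards which explain a policy are parameterized by a freely chosen value function. They take the transition law as known, and remove this freedom using a finite horizon or a second discount rate. We use their parameterization with the transition law unknown. It turns the observed policies into the input and output of a linear system, whose hidden state is the value function and whose coefficients are the beliefs. The difficulty is that nobody chooses the input: it is a function of the output, and we see only one trajectory. We show that this trajectory nevertheless satisfies no polynomial identity as the reward and terminal reward vary, provided actions are believed to matter in all states but at most one. It is then as informative as a generic designed experiment.

This gives necessary and sufficient conditions on the beliefs for identification, and a complete description of the remaining ambiguity (Theorems \ref{thm:ident} and \ref{thm:nec}). Whenever identification up to random restarts is possible, we find the exact horizon it requires (Corollary \ref{cor:sharp}). A mild support condition then determines the beliefs and the discount factor uniquely (Corollary \ref{cor:point}). We also show that stationary policies under several discount rates obey the same threshold (Theorem \ref{thm:stat}).

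\section{Background on planning with subjective beliefs}

\paragraph{The agent.} Let $\ST$ be a set of $n\ge2$ states, and $\AC$ a finite set of at least two actions. The agent believes that action $a$ moves the state according to a stochastic matrix $P_a$, which need not be correct, and discounts by $\gamma\in(0,1)$. We put $M_a=\gamma P_a$. By a \emph{kernel} we mean any family $M=(M_a)_{a\in\AC}$ of nonnegative matrices whose rows all have the same sum in $(0,1)$, so a kernel encodes both $P$ and $\gamma$. The running reward is $f:\ST\times\AC\to\R$, with $f_a=f(\cdot,a)$, and the terminal reward is $g\in\R^\ST$. Neither $M$ nor $f$ depends on time. We call $(M,f,g)$ a \emph{model}.

\paragraph{Entropy-regularized policies.} The agent maximizes the subjective expectation of discounted reward plus policy entropy, over $T$ decisions. We measure rewards in units of the regularization coefficient, which therefore need not be known. It is convenient to count time backwards, so that $\pi_0$ is the last policy used. Dynamic programming (see \citealp[Section 4]{cao}) gives $v_0=g$ and, for $0\le t<T$,
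\begin{equation}\label{eq:bellman}
q_t(\cdot,a)=f_a+M_av_t,\qquad v_{t+1}(s)=\log\sum_{a}e^{q_t(s,a)},\qquad \pi_t(a|s)=e^{q_t(s,a)-v_{t+1}(s)}.
\end{equation}
These are also the equations of the dynamic logit model. As $g$ is unknown, they describe any $T$ consecutive periods of a longer problem.

For a policy $\pi$, write $(M_\pi h)(s)=\sum_a\pi(a|s)(M_ah)(s)$. If $\pi>0$, $f=\log\pi$ and $g=0$, then $v_t=0$ and $\pi_t=\pi$ for all $t$. Differentiating \eqref{eq:bellman} at this point shows that
\begin{equation}\label{eq:lin}
f=\log\pi,\quad g=\eps h\qquad\Longrightarrow\qquad v_t=\eps M_\pi^th+O(\eps^2).
\end{equation}

\section{Analysis of the inverse problem}

Given many episodes, in which each state can occur at each date, the policies $\pi_0,\dots,\pi_{T-1}$ can be estimated by frequencies. We treat them as known; the true dynamics play no further role. A kernel $M'$ is \emph{consistent} if some model $(M',f',g')$ generates these policies. The choice $f'=\log\pi$, $g'=0$ shows that a policy which does not change over time is consistent with every kernel. All information about beliefs must therefore come from changes in the policy.

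\paragraph{Further literature.} Identification of rewards under a known transition law is studied by \citet{magnac}, \citet{cao} and \citet{rolland}, among others; \citet{rawat} give a survey. \citet{liu} eliminate the values from a finite-horizon model through a recurrence, in order to identify the discount factor. In the opposite direction, \citet{reddy} infer an agent's internal dynamics from tasks with known rewards, and \citet{batra} describes the transition laws which share their optimal actions for every reward in a class. \citet{herman} give an algorithm for estimating rewards and dynamics together.

The closest earlier result is that of \citet{an}, to whom the idea of recovering beliefs from time variation in choice probabilities is due. They obtain a closed formula for the beliefs from $2n$ consecutive periods, assuming that part of the belief matrix is known and that a matrix built from the choice probabilities is invertible. Their argument eliminates the value function in one step, which corresponds to $\nu=1$ below. They also treat infinite horizons, using an additional state variable. Here no part of the beliefs is known, every kernel is allowed, the required invertibility is proved from conditions on the beliefs, and the conditions are shown to be necessary.

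Our linear algebra is adapted from system identification with freely chosen inputs \citep{willems,camlibel}. What makes that theory applicable is Theorem \ref{thm:indep}.

\subsection{Policies as a linear system}

Let $\XX=\R^\ST/\R\one$, a space of dimension $m=n-1$, and write $[h]$ for the class of $h$. Fix an action $a_*$. A kernel defines linear maps $A$ and $C$ on $\XX$, and a rational matrix $G$, by
\[
A[h]=[M_{a_*}h],\qquad C[h]=\big((M_a-M_{a_*})h\big)_{a\ne a_*},\qquad G(z)=C(zI-A)^{-1}.
\]
Up to a constant, the reward is described by $\varphi=(f_a-f_{a_*})_{a\ne a_*}$ and $\psi=[f_{a_*}]$. Primes will denote the corresponding objects for a second model. From the observed policies we form
\[
y_t=\Big(\log\frac{\pi_t(a|\cdot)}{\pi_t(a_*|\cdot)}\Big)_{a\ne a_*},\qquad u_t=-[\log\pi_t(a_*|\cdot)],\qquad Y_t=y_{t+1}-y_t,\qquad U_t=u_{t+1}-u_t .
\]
The first result restates the parameterization of \citet{cao}, which is related to the inversion of \citet{hotz}, in these coordinates.

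\begin{thm}\label{thm:linear}
A model generates the positive policies $\pi_0,\dots,\pi_{T-1}$ if and only if there are $x_0=[g]$ and $x_1,\dots,x_T\in\XX$ with
\begin{equation}\label{eq:level}
y_t=\varphi+Cx_t,\qquad x_{t+1}=Ax_t+\psi+u_t\qquad(0\le t\le T-1),
\end{equation}
and then $x_t=[v_t]$. A kernel is consistent if and only if there are $X_0,\dots,X_{T-1}\in\XX$ with
\begin{equation}\label{eq:diff}
Y_t=CX_t,\qquad X_{t+1}=AX_t+U_t\qquad(0\le t\le T-2).
\end{equation}
\end{thm}
\begin{proof}
By \eqref{eq:bellman}, $\log\pi_t(a|\cdot)=f_a+M_av_t-v_{t+1}$, which gives \eqref{eq:level} with $x_t=[v_t]$. Conversely, suppose \eqref{eq:level} holds and $[v_t]=x_t$. The model's policy at time $t$ has log-odds $y_t$, so it equals $\pi_t$, and hence $[v_{t+1}]=x_{t+1}$. The first claim follows by induction.

Taking $X_t=x_{t+1}-x_t$ gives \eqref{eq:diff}. Given a solution of \eqref{eq:diff}, put $x_t=\sum_{\tau<t}X_\tau$ and choose $\varphi,\psi$ so that \eqref{eq:level} holds at $t=0$. It then holds for every $t$.
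\end{proof}

\subsection{Equivalent beliefs}

Some features of the beliefs never affect behavior, because they concern quantities which the agent does not expect to influence.

\begin{defn}\label{def:N}
Let $\NN_j$ be the space of $h\in\R^\ST$ such that, for each $i\le j$, the vector $P_{a_1}\cdots P_{a_i}h$ does not depend on $a_1,\dots,a_i$, with $\NN_0=\R^\ST$. Put
\[
\NN=\bigcap_j\NN_j,\qquad \nu=\min\{j:\NN_j=\NN\},\qquad \mu=\nu+\dim\NN-1 .
\]
We call $\nu$ the \emph{depth} of $M$. We say $M$ is \emph{value-revealing} if $\NN=\R\one$, in which case $\mu=\nu$.
\end{defn}

This is a relative of the full action-rank condition of \citet{cao}. If $h\in\NN_{j-1}$, then $P_{a_1}\cdots P_{a_j}h=P_{a_1}P_{a_*}^{j-1}h$. By induction,
\begin{equation}\label{eq:obs}
\NN_j/\R\one=\bigcap_{i<j}\ker CA^i .
\end{equation}
Thus the matrices $M_a$ agree on $\NN$ and map it into itself. Each space in \eqref{eq:obs} is the intersection of $\ker C$ with the preimage under $A$ of the previous one, so the spaces decrease strictly until they stabilize. In particular $\mu\le n-1$.

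\begin{defn}
A kernel $M'$ is \emph{equivalent} to $M$ if $M'_a=M_a+W$ for all $a$, where $W$ is a matrix with all its columns in $\NN$.
\end{defn}

For value-revealing $M$, this means that $W=\one w^\top$ for some $w\in\R^\ST$. We call such a change a \emph{restart}. For example, an agent who expects the state to be redrawn from a fixed distribution with probability $\delta$ behaves like one who ignores this possibility and discounts by $\gamma(1-\delta)$. This device is classical \citep{ross}, as is the shaping term $h-M_ah$ below \citep{ng}.

\begin{lem}\label{lem:equiv}
The following statements are equivalent: (a) $M'$ is equivalent to $M$; (b) $G'=G$; (c) the models $(M,f,g)$ and $(M',f,g)$ generate the same policies for all $f$, $g$ and $T$.

Moreover, if they hold and
\begin{equation}\label{eq:shape}
f'_a=f_a+h-M_ah+\eta,\qquad g'=g+h\qquad\text{for some }h\in\R^\ST,\ \eta\in\NN,
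\end{equation}
then $(M,f,g)$ and $(M',f',g')$ generate the same policies on every horizon. This remains true when the same time-dependent reward is added to both.
\end{lem}
\begin{proof}
Expanding at infinity, (b) says that $C'A'^j=CA^j$ for all $j$. By induction, this holds exactly when $C'=C$ and $CA^j(A'-A)=0$ for all $j$. The first condition says that $W=M'_a-M_a$ does not depend on $a$. By \eqref{eq:obs}, the second says that $W$ has range in $\NN$. So (a) and (b) agree.

Assume (a) and \eqref{eq:shape}. If $v'_t-v_t-h\in\NN$, as is the case at $t=0$, then
\[
q'_t(\cdot,a)-q_t(\cdot,a)=h+\eta+M_a(v'_t-v_t-h)+Wv'_t
\]
is independent of $a$ and lies in $h+\NN$. Hence $\pi'_t=\pi_t$ and $v'_{t+1}-v_{t+1}-h\in\NN$. A common added reward cancels from this computation. This proves the final claim, and also (c).

Lastly, assume (c). Comparing log-odds in \eqref{eq:lin} gives $C[M_\pi^th]=C'[M_\pi'^{\,t}h]$ for all $\pi>0$, $h$ and $t$. Letting $\pi$ concentrate on $a_*$ gives (b).
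\end{proof}

\section{Finite horizon results}

\subsection{Algebraic independence of value functions}

With time-dependent rewards the values $x_0,\dots,x_T$ can be chosen freely. With a time-homogeneous reward they lie in a family whose dimension does not grow with $T$. We shall see that polynomials cannot detect the difference. The tool is the following theorem of \citet{ax}: if $\chi_1,\dots,\chi_N\in\CC[[\xi_1,\dots,\xi_d]]$ have no constant term and are linearly independent over $\mathbb Q$, then
\begin{equation}\label{eq:ax}
\trdeg_\CC\CC(\chi_1,\dots,\chi_N,e^{\chi_1},\dots,e^{\chi_N})\ge N+\rank(\partial\chi_i/\partial\xi_j).
\end{equation}

\begin{lem}\label{lem:ax}
Let each component of $F:\R^d\times\R^l\to\R^l$ be a finite linear combination of exponentials of real linear forms. Suppose that $x:\R^d\to\R^l$ is analytic, that $F(\xi,x(\xi))=0$ for all $\xi$, and that $\partial F/\partial x$ is invertible at $(0,x(0))$. If the functions $1,\xi_1,\dots,\xi_d,x_1,\dots,x_l$ are linearly independent over $\R$, then $\xi_1,\dots,\xi_d,x_1,\dots,x_l$ are algebraically independent over $\CC$.
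\end{lem}
\begin{proof}
The coordinates of $\R^{d+l}$ and the forms appearing in $F$ generate a free abelian group. Let $\lambda_1,\dots,\lambda_N$ be a basis, and put $\chi_i=\lambda_i(\xi,x(\xi))-\lambda_i(0,x(0))$. By hypothesis, no nonzero real linear form is constant on the graph of $x$, so the $\chi_i$ are linearly independent over $\mathbb Q$. Their Jacobian has rank $d$, as each $\xi_j$ is a linear combination of them. Also $\CC(\chi)=\CC(\xi,x)$.

The equations $F=0$ are $l$ Laurent polynomial relations among $e^{\chi_1},\dots,e^{\chi_N}$. By the chain rule, the Jacobian of these Laurent polynomials has rank $l$ at $\xi=0$, and hence rank $l$ over the field $\CC(e^\chi)$. A $\CC$-derivation of this field is determined by its values on the $N$ generators, and these values satisfy $l$ independent linear equations. In characteristic zero the dimension of the space of derivations is the transcendence degree, so $\trdeg\CC(e^\chi)\le N-l$. Now \eqref{eq:ax} gives
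\[
\trdeg\CC(\xi,x)\ge (N+d)-(N-l)=d+l.\qedhere
\]
\end{proof}

\begin{defn}
A state $s$ is \emph{inert} if the row $P_a(s,\cdot)$ is the same for all actions $a$.
\end{defn}

\begin{thm}\label{thm:indep}
Suppose $M$ has at most one inert state. For every $T$, the coordinates of $f,x_0,\dots,x_T$, where $x_t=[v_t]$, are algebraically independent as functions of $(f,x_0)$.
\end{thm}
\begin{proof}
Choose $s_*$ so that no other state is inert, and represent $\XX$ by the functions vanishing at $s_*$. Then \eqref{eq:bellman} gives, for $s\ne s_*$,
\begin{equation}\label{eq:expsum}
e^{x_{t+1}(s)}\sum_ae^{f(s_*,a)+(M_ax_t)(s_*)}-\sum_ae^{f(s,a)+(M_ax_t)(s)}=0 .
\end{equation}
The Jacobian of this system in $(x_1,\dots,x_T)$ is triangular with positive diagonal. By Lemma \ref{lem:ax}, it is enough to prove linear independence.

Suppose that $\ell(f)+\sum_{t=0}^Tc_tx_t$ is constant, for linear forms $\ell$ and $c_t$. Let $A_\pi$ be the map induced by $M_\pi$ on $\XX$. By \eqref{eq:lin}, $\sum_tc_tA_\pi^t=0$ for every positive policy $\pi$. This identity is polynomial in $\pi$, so it holds for all \emph{signed} policies, that is, real weights with $\sum_a\pi(a|s)=1$ for each $s$.\footnote{Signed weights on actions are also used by \citet{arcidiacono} and \citet{cao}.}

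Take $h\in\XX$ such that $a\mapsto(M_ah)(s)$ is nonconstant for every $s\ne s_*$. As these states are not inert, this excludes only finitely many proper subspaces. Given $\zeta\in\R$, fix $\pi(\cdot|s_*)$ arbitrarily, and choose signed weights at each other state so that $(M_\pi h)(s)=\zeta h(s)+(M_\pi h)(s_*)$. Then
\begin{equation}\label{eq:eigen}
A_\pi h=\zeta h .
\end{equation}
It follows that $\sum_t\zeta^tc_th=0$ for all $\zeta$, so $c_th=0$ for each $t$. Such $h$ are dense, so every $c_t$ vanishes, and then so does $\ell$.
\end{proof}

\subsection{Identifiability of beliefs and rewards}

We next give a version of a standard argument from realization theory. A \emph{polynomial row} is a polynomial $p(z)=\sum_ip_iz^i$ whose coefficients are row vectors.

\begin{lem}\label{lem:real}
Let $M,M'$ be kernels, with $\mu$ defined from $M$. Suppose that all polynomial rows $p,r$ with $\deg p\le\mu$ satisfy
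\begin{equation}\label{eq:imply}
p(z)C'=r(z)(zI-A')\quad\Longrightarrow\quad p(z)C=r(z)(zI-A).
\end{equation}
Then $G'=G=\Pi^{-1}R$, for matrix polynomials $\Pi,R$ with $\Pi$ monic of degree $\mu$.
\end{lem}
\begin{proof}
The remainder of $p(z)C'$ on right division by $zI-A'$ is $\sum_ip_iC'A'^i$, and similarly without primes. Let $O_j$ be the matrix obtained by stacking $C,CA,\dots,CA^{j-1}$. By \eqref{eq:imply}, each linear relation among the rows of $O'_\nu$ also holds for $O_\nu$. Using \eqref{eq:obs},
\[
\rank O'_\nu\ge\rank O_\nu=m-(\mu-\nu).
\]
The ranks of $O'_j$ are at most $m$ and increase strictly until they stabilize, so $\rank O'_{\mu+1}=\rank O'_\mu$. Hence $\sum_{i\le\mu}\Pi_iC'A'^i=0$ for some square matrices $\Pi_i$ with $\Pi_\mu=I$. In other words, $\Pi(z)C'=R(z)(zI-A')$ for some $R$. Applying \eqref{eq:imply} to each row gives $\Pi G'=R=\Pi G$.
\end{proof}

Below, `almost every' means outside the zero set of a nonzero real analytic function. Such a zero set is closed and has Lebesgue measure zero. No genericity is assumed of $M$ or of the competing model.

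\begin{thm}\label{thm:ident}
Suppose $M$ has at most one inert state and $T\ge n(\mu+1)$; in particular, $T\ge n^2$ is enough. Then for every $g$ and almost every $f$, a model $(M',f',g')$ generates the same $T$ policies as $(M,f,g)$ if and only if $M'$ is equivalent to $M$ and \eqref{eq:shape} holds.
\end{thm}
\begin{proof}
Sufficiency is in Lemma \ref{lem:equiv}. For the converse, we first construct the exceptional set. Put $L=m(\mu+1)$ and $X_t=x_{t+1}-x_t$. Let $D(f,g)$ be the determinant of the $L\times L$ matrix with columns
\[
(X_t,X_{t+1},\dots,X_{t+\mu}),\qquad 0\le t\le L-1 .
\]
The assumption on $T$ says precisely that $L-1\le T-2-\mu$.

As a polynomial in unrestricted $x_0,\dots,x_T$, this determinant is nonzero. Indeed, for $0\le i<m$, let coordinate $i$ of $X_t$ be $1$ if $t+i(\mu+1)=L-1$, and $0$ otherwise; the result is a permutation matrix. By Theorem \ref{thm:indep}, $D$ is therefore a nonzero analytic function of $(f,g)$. Replacing $(f_a,g)$ by $(f_a-g+M_ag,0)$ subtracts $g$ from every $v_t$ and leaves $D$ unchanged. So $D(\cdot,g)$ is nonzero for each $g$. Fix $f$ with $D(f,g)\ne0$.

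Now let $(M',f',g')$ generate the same policies, and suppose $p(z)C'=r(z)(zI-A')$ with $\deg p\le\mu$. Then $\deg r<\mu$, and \eqref{eq:diff} for the primed model gives
\begin{equation}\label{eq:arx}
\sum_ip_iY_{t+i}=\sum_ir_iU_{t+i}\qquad(0\le t\le T-2-\mu).
\end{equation}
Substituting \eqref{eq:diff} for the unprimed model, we obtain $\sum_ic_iX_{t+i}=0$ for these $t$, where
\[
c(z)=p(z)C-r(z)(zI-A)
\]
has degree at most $\mu$. Since $D\ne0$, this forces $c=0$. By Lemmas \ref{lem:real} and \ref{lem:equiv}, $M'$ is equivalent to $M$.

It remains to compare rewards. Put $h=g'-g$ and $\delta_t=x'_t-x_t$, and write $\equiv$ for equality modulo $\NN/\R\one$. From \eqref{eq:level},
\[
C\delta_t=\varphi-\varphi',\qquad \delta_{t+1}\equiv A\delta_t+\psi'-\psi\qquad(0\le t\le T-1).
\]
Differencing gives $CA^t(\delta_1-\delta_0)=0$ for $t\le T-2$. As $T-1\ge\nu$, \eqref{eq:obs} shows that $\delta_1\equiv\delta_0=[h]$. Thus $\varphi'-\varphi=-C[h]$ and $\psi'-\psi\equiv[h]-A[h]$. The first relation says that $\eta=f'_a-f_a-h+M_ah$ is independent of $a$, and the second that $\eta\in\NN$.
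\end{proof}

By Lemma \ref{lem:equiv}, every model which fits these $T$ policies correctly predicts the agent's response to any additional reward, on any horizon. Passive observation thus reveals as much about the beliefs as experiments with incentives could.

\begin{rmk}
The proof is constructive. Solve the linear equations \eqref{eq:arx} for matrix coefficients, with $p_\mu=I$. When $D\ne0$, any solution gives $G=p^{-1}r$, and the expansion of $G$ at infinity gives $C,CA,CA^2,\dots$. However, $X_t$ decays geometrically, so these equations can be badly conditioned. We make no claim about the number of episodes needed for accurate estimation.
\end{rmk}

\subsection{Necessity and the exact horizon}

To show that shorter horizons fail, we turn any linear recurrence satisfied by the values into a perturbation of the beliefs.

We first note that every pair $(A',C')$ close to $(A,C)$ comes from a kernel close to $M$. Choosing a linear section of $\R^\ST\to\XX$, lift $A'-A$ and $C'-C$ to small perturbations of the matrices $M_a$ with zero row sums. Then add a small multiple of $\one\one^\top$ to every matrix to restore nonnegativity. This last step does not affect $(A',C')$, and keeps the row sums below one.

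\begin{lem}\label{lem:perturb}
Suppose $\nu\ge1$, and let $c(z)$ be a nonzero polynomial row on $\XX$ of degree at most $\nu$. For small $\eps\ne0$ there are a pair $(A',C')$, tending to $(A,C)$ as $\eps\to0$, a vector $b'$ and a matrix polynomial $\Lambda$, such that $G'\ne G$ and
\begin{equation}\label{eq:perturb}
(zI-A')\Lambda(z)=zI-A-\eps b'c(z),\qquad C'\Lambda(z)=C,\qquad C'A'^ib'=0\quad(0\le i\le\nu-2).
\end{equation}
\end{lem}
\begin{proof}
By \eqref{eq:obs} there is $b\in\XX$ with $CA^ib=0$ for $i\le\nu-2$ and $CA^{\nu-1}b\ne0$. Divide to write $c(z)=\alpha+\beta(z)(zI-A)$, with $\alpha$ constant and $\deg\beta<\nu$. Define
\[
B=A+\eps b\alpha,\qquad K=I+\eps\sum_iB^ib\beta_i,\qquad \Gamma(z)=\sum_i\sum_{j<i}z^{i-1-j}B^jb\beta_i .
\]
By induction, $B^ib-A^ib$ lies in the span of $\{A^jb:j<i\}$. Hence $CB^ib=CA^ib$ for $i\le\nu-1$, and $C\Gamma=0$. Telescoping gives $\eps(zI-B)\Gamma(z)=\eps b\beta(z)-(K-I)$, so
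\[
(zI-B)\big(I-\eps\Gamma(z)(zI-A)\big)=K(zI-A)-\eps bc(z).
\]
For small $\eps$ the matrix $K$ is invertible, and \eqref{eq:perturb} holds with
\[
A'=K^{-1}BK,\qquad C'=CK,\qquad b'=K^{-1}b,\qquad \Lambda(z)=K^{-1}\big(I-\eps\Gamma(z)(zI-A)\big).
\]
Multiplying the first identity in \eqref{eq:perturb} by $G'$ yields $(G'-G)(zI-A)=\eps G'b'c$. This is nonzero, because $c\ne0$ and $C'A'^{\nu-1}b'=CA^{\nu-1}b\ne0$.
\end{proof}

\begin{thm}\label{thm:nec}
Suppose that $M$ has at least two inert states, or that $T<n(\nu+1)$. Then for every $f$ and $g$ there are consistent kernels, arbitrarily close to $M$, which are not equivalent to $M$.
\end{thm}
\begin{proof}
If $\nu=0$ then $C=0$, so the policy is constant in time and every kernel is consistent. Assume from now on that $\nu\ge1$, and let $X_t$ solve \eqref{eq:diff} for $M$.

Suppose $s_1\ne s_2$ are inert, and put $\omega[h]=h(s_1)-h(s_2)$. The policy at an inert state does not depend on time, so $\omega U_t=0$. Choose $b$ with $Cb\ne0$, and let $K=I+\eps b\omega$. As $KU_t=U_t$, the sequence $K^{-1}X_t$ solves \eqref{eq:diff} for $(A',C')=(K^{-1}AK,CK)$. The corresponding kernel is consistent, and is not equivalent to $M$ since $C'\ne C$.

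Suppose instead that $T<n(\nu+1)$, that is, $T-1-\nu<m(\nu+1)$. Extend $X_t$ by zero for $t\ge T$. Counting equations and unknowns, there is a nonzero polynomial row $c$ of degree at most $\nu$ such that
\[
\rho_t:=\sum_ic_iX_{t+i}=0\qquad(0\le t\le T-2-\nu).
\]
Apply Lemma \ref{lem:perturb} to $c$, and put
\[
X'_t=\sum_i\Lambda_iX_{t+i}+\eps\sum_{0\le\tau<t}\rho_\tau A'^{\,t-1-\tau}b' .
\]
The first identity in \eqref{eq:perturb} gives $X'_{t+1}-A'X'_t=X_{t+1}-AX_t=U_t$ for $t\le T-2$. For such $t$, a nonzero term of the second sum has $\tau\ge T-1-\nu$. Its exponent is then at most $\nu-2$, so it is annihilated by $C'$. Hence $C'X'_t=CX_t=Y_t$. By Theorem \ref{thm:linear} the perturbed kernel is consistent, and by Lemma \ref{lem:equiv} it is not equivalent to $M$.
\end{proof}

If all entries of $P$ are positive, no correction for nonnegativity is needed, so Theorem \ref{thm:nec} holds even when $\gamma$ is known.

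\begin{coro}\label{cor:sharp}
For any kernel $M$ and horizon $T$, the following are equivalent:
\begin{enumerate}
\item[(i)] for some $f$ and $g$, the $T$ policies identify $M$ up to a restart;
\item[(ii)] for every $g$ and almost every $f$, they identify $M$ up to a restart;
\item[(iii)] $M$ is value-revealing, it has at most one inert state, and $T\ge n(\nu+1)$.
\end{enumerate}
\end{coro}
\begin{proof}
Theorem \ref{thm:ident} shows that (iii) implies (ii), which implies (i). Given (i), Theorem \ref{thm:nec} yields the last two conditions of (iii). Suppose $\NN$ contained a nonconstant $h$, and take $w\ne0$ with $w^\top\one=0$. For suitable small $\eps,\delta>0$, adding $\eps hw^\top+\delta\one\one^\top$ to each $M_a$ gives an equivalent kernel. It is consistent but is not a restart of $M$, contradicting (i).
\end{proof}

Call beliefs \emph{restart-free} if for each $s'$ there is some pair $(s,a)$ with $P_a(s,s')=0$. To use this condition, the observer does not need to know where the zeros are.

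\begin{coro}\label{cor:point}
Assume condition (iii) of Corollary \ref{cor:sharp}. For every $g$ and almost every $f$:
\begin{enumerate}
\item[(i)] the consistent discount factors form the interval $[\gamma_0,1)$, where
\[
\gamma_0=\gamma\Big(1-\sum_{s'}\min_{s,a}P_a(s,s')\Big);
\]
\item[(ii)] if the beliefs are known to be restart-free, then $P$ and $\gamma$ are uniquely determined;
\item[(iii)] if $g$ is known, then $f$ is determined up to a constant.
\end{enumerate}
\end{coro}
\begin{proof}
The consistent kernels are $M_a+\one w^\top$, where $w(s')\ge-\min_{s,a}M_a(s,s')$ and the row sum $\gamma+w^\top\one$ lies in $(0,1)$. As the rows of $M$ are not all equal, $\gamma_0>0$, and (i) follows. Such a kernel is restart-free only when every lower bound on $w$ is attained, which proves (ii). For (iii), put $h=0$ in \eqref{eq:shape}.
\end{proof}

\section{Multiple discount rates}

On an infinite horizon the policy is stationary, and another source of variation is needed. Suppose we observe policies $\pi_1,\dots,\pi_J$ for the same reward and beliefs, under discount factors $\gamma\theta_1,\dots,\gamma\theta_J$. The numbers $\theta_j\in(0,1]$ are known and distinct, while $\gamma$ is unknown. For instance, $\theta_j$ may be an announced probability that the task continues. The value $v_j$ is the unique fixed point of \eqref{eq:bellman} with kernel $\theta_jM$, and $\pi_j$ is the limit of the corresponding finite-horizon policies.

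Put $z_j=1/\theta_j$ and $x_j=\theta_j[v_j]$, and define $y_j,u_j$ from $\pi_j$ as before. The identity $\log\pi_j(a|\cdot)=f_a+\theta_jM_av_j-v_j$ becomes
\begin{equation}\label{eq:stat}
y_j=\varphi+Cx_j,\qquad (z_jI-A)x_j=\psi+u_j\qquad(1\le j\le J).
\end{equation}
Conversely, if \eqref{eq:stat} has a solution, then $(M,f)$ generates the policies. Indeed, any representative $v_j$ of $z_jx_j$ satisfies the identity up to a constant, which can be absorbed into $v_j$ because $\gamma\theta_j<1$. Exponentiating and summing over $a$ then shows that $v_j$ is the fixed point.

\begin{thm}\label{thm:stat}
Suppose $M$ has at most one inert state and $J\ge n(\mu+1)$. For almost every $f$, a pair $(M',f')$ generates the same $J$ policies as $(M,f)$ if and only if $M'$ is equivalent to $M$ and $f'_a=f_a+\eta$ for some $\eta\in\NN$ and all $a$.

If instead $M$ has at least two inert states, or $J<n(\nu+1)$, then for every $f$ there are consistent kernels, arbitrarily close to $M$, which are not equivalent to $M$.
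\end{thm}
\begin{proof}
\emph{Independence.} Suppose at most one state is inert. The vector $x_j$ satisfies \eqref{eq:expsum}, with $(x_{t+1},x_t)$ replaced by $(z_jx_j,x_j)$. The Jacobian in $x_j$ is a positive diagonal matrix times $z_jI-A_{\pi_j}$. This is invertible, since $A_{\pi_j}$ has spectral radius at most $\gamma<z_j$. In particular, $x_j$ is analytic in $f$.

Suppose $\ell(f)+\sum_jc_jx_j$ is constant. Differentiating along $f(s,a)=\log\pi(a|s)+\eps h(s)$, where $h(s_*)=0$, gives $\ell_0+\sum_jc_j(z_jI-A_\pi)^{-1}=0$ for a linear form $\ell_0$ independent of $\pi$. Therefore
\[
\ell_0\prod_i(z_iI-A_\pi)+\sum_jc_j\prod_{i\ne j}(z_iI-A_\pi)=0 .
\]
This polynomial identity extends to signed policies. Using \eqref{eq:eigen} with $\zeta=z_j$ gives $c_jh=0$ for a dense set of $h$. So every $c_j$ vanishes, as does $\ell$. By Lemma \ref{lem:ax}, the coordinates of $x_1,\dots,x_J$ are algebraically independent functions of $f$.

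\emph{Identification.} Consider the linear equations
\begin{equation}\label{eq:interp}
c(z_j)x_j+\kappa(z_j)=0\qquad(1\le j\le J),
\end{equation}
for a polynomial row $c$ and a scalar polynomial $\kappa$, both of degree at most $\mu$. The determinant of the first $n(\mu+1)$ equations is a nonzero polynomial in unrestricted $x_j$. To see this, split these indices into $n$ groups of size $\mu+1$, and let $x_j=\bar x_i$ in group $i$, where $\bar x_1,\dots,\bar x_n$ are affinely independent. Each polynomial $c(z)\bar x_i+\kappa(z)$ then has $\mu+1$ roots, which forces $c=0$ and $\kappa=0$. By algebraic independence, \eqref{eq:interp} has only the zero solution for almost every $f$.

Fix such an $f$, and let $(M',f')$ generate the same policies. If $p(z)C'=r(z)(zI-A')$ with $\deg p\le\mu$, then \eqref{eq:stat} for the primed pair gives $p(z_j)(y_j-\varphi')=r(z_j)(\psi'+u_j)$. Substituting \eqref{eq:stat} for $(M,f)$, we obtain \eqref{eq:interp} with
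\[
c=pC-r(zI-A),\qquad \kappa=p(\varphi-\varphi')-r(\psi'-\psi).
\]
Both must vanish, so Lemma \ref{lem:real} gives $G'=G=\Pi^{-1}R$. Taking $p,r$ to be the rows of $\Pi,R$, the identity $\kappa=0$ gives $\varphi-\varphi'=G(z)(\psi'-\psi)$. Letting $z\to\infty$ shows that $\varphi'=\varphi$, and then $\psi'-\psi\in\NN/\R\one$ by \eqref{eq:obs}. This is the stated form of $(M',f')$. Conversely, all pairs of this form generate the same policies, by Lemma \ref{lem:equiv} and passage to the infinite-horizon limit.

\emph{Non-identification.} If $\nu=0$, all the policies coincide and every kernel is consistent, so assume $\nu\ge1$. With two inert states, take $\omega$, $K$ and $(A',C')$ as in the proof of Theorem \ref{thm:nec}. Since $\omega u_j$ is independent of $j$, so is $\psi'=K^{-1}(\psi+u_j)-u_j$. Then $K^{-1}x_j$ solves \eqref{eq:stat} for $(A',C',\varphi,\psi')$.

Finally, let $J<n(\nu+1)$. The solutions of \eqref{eq:interp} of degree at most $\nu$ form a space of dimension at least $n(\nu+1)-J$. Those with $c=0$ form a space of the smaller dimension $\max\{0,\nu+1-J\}$. Choose a solution with $c\ne0$, apply Lemma \ref{lem:perturb}, and put
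\[
x'_j=\Lambda(z_j)x_j-\eps\sum_{i\le\nu}\kappa_i\sum_{k<i}z_j^{\,i-1-k}A'^kb' .
\]
By \eqref{eq:perturb} and \eqref{eq:interp},
\[
(z_jI-A')x'_j=(z_jI-A)x_j+\eps\kappa(A')b',\qquad C'x'_j=Cx_j-\eps\kappa_\nu C'A'^{\nu-1}b' .
\]
The two correction terms do not depend on $j$, and can be absorbed into $\psi'$ and $\varphi'$. So the perturbed kernel is consistent, although $G'\ne G$.
\end{proof}

For value-revealing beliefs with at most one inert state, $n(\nu+1)$ discount rates are therefore necessary, and almost always sufficient, to recover the kernel up to a restart and the reward up to a constant.

\section{Examples of belief identification}

In each example, the observer allows all competing kernels unless we say otherwise, and identification holds for almost every reward.

\begin{ex}[Generic beliefs]
For almost every $P$, the difference of two of the matrices $P_a$ has rank $n-1$ and no zero row. So $M$ is value-revealing, $\nu=1$, and no state is inert. The threshold is $2n$ periods, or $2n$ discount rates, however many actions there are.
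\end{ex}

\begin{ex}[Machine replacement]
Let $\ST=\{1,\dots,n\}$ record wear, with $n\ge3$. The agent believes that a machine kept in state $s<n$ moves to $s+1$ with probability $p_s\in(0,1)$, and otherwise stays at $s$; a machine kept in state $n$ stays there. From every state, replacement has the transition law of a machine kept in state $1$. The matrix for keeping is triangular and invertible. It follows that only state $1$ is inert, and that $\NN_1=\R\one$. These beliefs are also restart-free. An observer who knows only this last fact recovers all of $P$, and the discount factor, from $2n$ periods.
\end{ex}

\begin{ex}[A quadratic horizon]
Let $\ST=\mathbb Z/n\mathbb Z$ and $\AC=\{1,2\}$. The agent believes that action $a$ leads from $s$ to $s+1$ with probability $1/2$, and to the state $a$ otherwise. No state is inert, and $CA^j[h]$ is a nonzero multiple of $\big(h(j+2)-h(j+1)\big)\one$. So $M$ is value-revealing with $\nu=n-1$. Hence $n^2$ periods suffice and $n^2-1$ never do, which shows that the universal bound in Theorem \ref{thm:ident} is attained.
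\end{ex}

\begin{ex}[Beliefs about prices]
Suppose the state consists of an inventory and a price, and that the beliefs are known to have the form $P_a=\bar P_a\otimes Q$, where $Q$ governs the price. Suppose also that no inventory level is inert for $\bar P$. Every function of the price lies in $\NN$, so $M$ is not value-revealing when there are several prices. Nevertheless, by Theorem \ref{thm:ident}, $n^2$ periods identify $C$, and hence $\gamma(\bar P_a-\bar P_{a_*})\otimes Q$. This determines $Q$ up to a scalar, which is fixed by its row sums. The agent's price forecasts are thus identified exactly, although it has no influence on prices.
\end{ex}

\end{document}
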